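# On the Polynomial-Time Verification of Wide Neural Networks beyond the Linear Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Huang, Nguyen and Weng [1] related infinitely wide neural networks (NNs) to support vector machines, and used the kernel to certify robustness where bound propagation fails. Their certificate concerns the limiting model, has no tightness guarantee, and is confined to the linear regime. We study finite ReLU networks of any fixed depth whose layers may move as far from their Gaussian initialization as they do in feature learning. The data and the training algorithm are arbitrary. Our main result is a deterministic polynomial-time verifier that minimizes such a network over any box or Euclidean ball in the input domain, to any fixed accuracy. It never gives a wrong answer, whatever the weights. Once the width exceeds a fixed power of the input dimension, with overwhelming probability over the initialization it answers for all such networks. Behind it is a structure theorem that already holds at linear width: each of these networks is uniformly close to a function of the input norm and a bounded number of input directions. On the sphere, each is therefore uniformly close to a kernel machine (KM) with the Neural Tangent Kernel (NTK), whose norm depends on neither width nor dimension. Under standard complexity assumptions, the verifier cannot do without the random initialization, the bound on the movement, or a width exponent that grows with the accuracy.

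## 1 Introduction

A wide NN that stays very near its initialization behaves like a linear model with the NTK [2]. Chen et al. [1] carried this picture from regression to soft margin classification and applied it to robustness. They found that the radius certified by interval bound propagation falls roughly like $m^{-1/2}$ in the width $m$, while the limiting KM has a positive certified radius. They left the mean field setting, where features are learned, as an open direction.

The theory of verification gives little reason to expect a tight certificate for the finite network. Exact verification is NP-hard [4], and so is approximating the robust radius [5]. Efficient verifiers solve relaxations, which can be loose [9]. Yet the networks in the hardness proofs are built by hand, whereas a trained network is a Gaussian initialization plus an update.

We show that this difference is enough to make verification tractable at large width. Our contributions are the following.

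- **Structure.** If the width is a large constant times the input dimension $d$, every network within feature learning distance of its initialization depends, up to a small error at every input, only on $\|x\|$ and a bounded number of directions (Theorem 3.1).
- **Kernel machines.** On the sphere, every such network is uniformly close to an NTK machine with bounded norm and boundedly many support points (Theorem 3.2).
- **Verification.** At polynomial width the directions can be found, and their sufficiency proved, in polynomial time. This gives a verifier that is sound for all weights and tight up to any fixed additive error (Theorem 3.3). To our knowledge it is the first such guarantee for trained deep ReLU networks with no restriction to small radii.

## 2 Related Works and Background

### 2.1 Related Works

**Robustness verification.** Interval, linear and semidefinite relaxations [5, 7, 8] are sound but incomplete, and Salman et al. [9] describe a barrier for layerwise relaxations. Soltanalian [6] shows that exact verification stays hard when noise is added to adversarial weights. In our model the adversary moves after the randomness, has a bounded budget, and must beat an additive tolerance. Goldwasser et al. [10] show that tampering with random weights can defeat efficient certifiers. This is one reason to demand soundness for every initialization.

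**Neural networks and kernel machines.** Outside the linear regime, the representations in [1, 11] use kernels that depend on the training path. Networks with small weights are close to bounded-norm functions for a fixed kernel [12, 13]. Applied to a Gaussian initialization, those bounds grow with the dimension or the width. Ours charge only for the update.

**Techniques.** Theorem 3.1 can be read as a version of the Dvoretzky–Milman theorem [15] for a function chosen after the random subspace. Its proof combines a greedy regularity argument [16] with Gaussian conditioning [17].

The verifier borrows three ideas. Testing moments in order to justify a polynomial approximation comes from testable learning [18]. Discarding points until all low-degree polynomials are controlled comes from [19], and we implement it with the barrier method of [20], as in [21]. Reading a subspace off Hermite tensors is used in agnostic learning of a single neuron [22], which is close to our problem for one frozen hidden layer. The new work lies in handling depth and trained hidden layers.

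### 2.2 Neural Networks and Parameterization

Inputs lie in the unit ball $\mathbb B\subset\mathbb R^d$. With $\sigma(t)=\max(0,t)$, the network is
$$
a^0=x,\qquad a^l=\sigma(W^la^{l-1})\in\mathbb R^m\quad(l\in[L]),\qquad f(x)=\langle v,a^L\rangle .
$$
A *Gaussian initialization* $W_0=(W_0^1,\dots,W_0^L)$ has independent $\mathcal N(0,1/m)$ entries. For matrices, $\|\cdot\|$ is the operator norm.

**Definition 2.1 (Admissible network).** Given $W_0$ and $R\ge1$, a network is *admissible* if $\|v\|\le1$ and $\|W^l-W_0^l\|_F\le R$ for all $l$.

The parameters of [1] are $w^{(l)}=\sqrt m\,W^l$ and $w^{(L+1)}=v$, and its input is $\sqrt d\,x$. The finite-width bounds there assume that $w$ moves by $O(1)$. Definition 2.1 lets the hidden layers move by $R\sqrt m$, so the features can change by as much as their own norm. This is the scale reached by a fixed number of gradient steps in the maximal update parameterization [3].

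The condition $\|v\|\le1$ fixes the unit of the output. Our results are informative when margins are a constant fraction of $\|v\|$.

Throughout, $\varepsilon\in(0,1]$ is the accuracy, and
$$
\rho=R+4,\qquad \Lambda=\rho^L,\qquad \eta=\frac{\varepsilon}{12L\Lambda},\qquad q=\Big\lceil\frac{1200}{\eta^2}\Big\rceil .
$$
A *constant* may depend on $L,R,\varepsilon$, but not on $m$ or $d$. We write $P_U$ for the projection onto a subspace $U$, $P_U^\perp=I-P_U$, and $\mathbb B_U$ for the unit ball of $U$.

### 2.3 Kernel Machines

A KM is a function $g(x)=\sum_i\alpha_iK(x,x_i)$, and $\|g\|_K$ is its reproducing kernel Hilbert space norm. We use kernels on the unit sphere of the form
$$
K(x,x')=\sum_{j\ge0}c_j\langle x,x'\rangle^j,\qquad \sum_jc_j=1,\qquad c_j\ge A^{-j-1}\ \text{ for some }A\ge1. \tag{1}
$$
The normalized NTK of a ReLU network with at least two hidden layers has this form (Appendix C).

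### 2.4 Robustness Verification

A *region* is an axis-parallel box or a Euclidean ball contained in $\mathbb B$. For images scaled to $[0,d^{-1/2}]^d$, every $\ell_\infty$ ball clipped to the pixel range is a region. A positive prediction is robust on a region $\Omega$ when $\min_\Omega f>0$, so a verifier must bound this minimum. We treat real arithmetic and eigendecomposition as exact operations of polynomial cost.

## 3 Main Theoretical Results

Section 3.1 describes the functions that admissible networks compute. Section 3.2 turns this description into a KM, and Section 3.3 makes it algorithmic. Table 1 lists the results.

*Table 1: Results for admissible networks, with $L,R,\varepsilon$ fixed.*

| Initialization | Width | Conclusion |
|---|---|---|
| Gaussian | $m\ge Cd$ | Boundedly many relevant directions (Theorem 3.1) |
| Gaussian | $m\ge Cd$ | Uniformly close to a bounded-norm KM (Theorem 3.2) |
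| Gaussian | $m\ge Cd^{2q^L}$ | Verifiable in polynomial time (Theorem 3.3) |
| Arbitrary, of bounded norm | Arbitrarily large polynomial | NP-hard for small $\varepsilon$ (Proposition 4.2) |

### 3.1 Wide Networks Depend on Few Directions

**Definition 3.1 (Sufficient subspace).** A subspace $V\subseteq\mathbb R^d$ is *$\varepsilon$-sufficient* for $f$ if $|f(x)-f(x')|\le\varepsilon$ for all $x,x'\in\mathbb B$ with $P_Vx=P_Vx'$ and $\|x\|=\|x'\|$.

**Theorem 3.1 (Structure of wide networks).** *Let $m\ge4\eta^{-2}d\ln(6/\eta)$. With probability at least $1-3Le^{-m/2}$ over a Gaussian initialization, every admissible network has an $\varepsilon$-sufficient subspace of dimension $O\big(LR^2\eta^{-4}\ln(R/\eta)\big)$.*

The proof is in Appendix B. An update can be described, to the accuracy we need, by $O(m)$ bits. Each further direction on which the network depends requires a deviation of $W_0^1$ of probability $e^{-\Omega(m)}$. The update can therefore pay for only boundedly many directions.

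The subspace cannot be read off the first layer's update. For example, take $L=1$, freeze $W^1$, and let $v$ be proportional to $\sigma(W_0^1u)$ for a unit vector $u$. Then $f$ depends strongly on $\langle u,x\rangle$, although no hidden weight has moved.

### 3.2 Wide Networks Are Kernel Machines

**Theorem 3.2 (NN and KM beyond the linear regime).** *Let $K$ satisfy (1). There is $B=\exp(\operatorname{poly}(L,\Lambda,1/\varepsilon,\ln A))$ for which the following holds, with the width and probability of Theorem 3.1. For every admissible $f$ there is a KM $g=\sum_{i\le s}\alpha_iK(\cdot,x_i)$ with*
$$
\|g\|_K\le B,\qquad s\le B^2/\varepsilon^2,\qquad \sup_{\|x\|=1}|f(x)-g(x)|\le3\varepsilon .
$$

The proof is in Appendix C. The theorem compares function classes and does not assert that the two models train alike. The opposite inclusion, for the kernel of the last hidden layer, is the usual random feature approximation [14]. So at fixed $L,R,\varepsilon$, feature learning gains at most a dimension-free factor in margin over an NTK machine.

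By the Rademacher bound for KMs [25], the admissible networks have Rademacher complexity at most $3\varepsilon+B/\sqrt n$ on any $n$ points of the sphere.

### 3.3 Verification in Polynomial Time

**Theorem 3.3 (Sound and tight verification).** *There are a constant $C=C(L,R,\varepsilon)$ and a deterministic algorithm with the following properties. Its input is $W_0$, an admissible network $f$, and a region $\Omega$. It runs in time $C\,(m+d)^{O(1)}$, with an absolute exponent, and either abstains or returns a point $\hat x\in\Omega$.*

1. *For every $W_0$, random or not, a returned point satisfies*
$$
f(\hat x)-2\varepsilon\le\min_{x\in\Omega}f(x)\le f(\hat x).
$$
2. *Suppose $m\ge Cd^{2q^L}$. With probability at least $1-3Le^{-m/2}$ over a Gaussian initialization, the algorithm returns a point for every admissible network and every region.*

In case 2, the verifier certifies every region on which the margin exceeds $2\varepsilon$. It finds an adversarial example in every region where the margin falls below $-2\varepsilon$. The trainer may know both $W_0$ and the algorithm.

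The proof is in Appendix D. It overcomes three obstacles.

First, a hidden layer has $m$ neurons and $m$ inputs, so its rows are too few to pass any test of high moments. A forward pass confines the inputs of each layer, up to a small error, to a subspace of dimension polynomial in $d$. The rows are tested on that subspace only.

Second, training makes this subspace depend on the layer's own initialization. A union bound over updates costs $e^{Hm}$ for a large constant $H$, which ordinary moment tests cannot afford. We set aside a small fraction of the neurons, and the resulting test fails with probability far below $e^{-Hm}$. The neurons set aside can still affect the output, but only through boundedly many directions.

Third, a subspace of polynomial dimension is too large to search. A backward pass starts from the line spanned by $v$ and finds, in each layer, a subspace of constant dimension that determines what the next layer needs.

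## 4 Discussion

We first check that the training method of [1] produces admissible networks. We then show that the assumptions of Theorem 3.3 are needed.

### 4.1 Networks Trained by Soft Margin Loss

Consider the objective $\frac\lambda2\|v\|^2+\frac1n\sum_i\ell(f(x_i),y_i)$, where $\ell$ is 1-Lipschitz in the output, as the hinge loss is. This is the soft margin loss of [1], scaled so that the output layer decays at rate $\lambda$.

**Proposition 4.1.** *Run subgradient descent on $(\sqrt mW^1,\dots,\sqrt mW^L,v)$ with step $\tau\le1/\lambda$, on any data in $\mathbb B$. Suppose that $\|W_0^l\|\le3$ for all $l$, $\|v_0\|\le2\sqrt m$, and $m\ge(4\Lambda/(\lambda R))^2$. Then $f_t/(2+\Lambda/\lambda)$ is admissible whenever*
$$
\frac{\ln m}{2\lambda}\le\tau t\le\frac{\lambda R}{2\Lambda^2}\,m .
$$

The proof is in Appendix E. For $m\ge d$, the two norm conditions hold with probability $1-O(Le^{-m/2})$ under the initialization of [1]. Our theorems thus cover the finite network for training times up to a constant multiple of $m$, whatever the number of samples.

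### 4.2 Necessity of the Assumptions

**Proposition 4.2.** *Let $L=1$.*

1. *For some absolute $\varepsilon>0$, computing $\min_\Omega f$ within $2\varepsilon$ is NP-hard for networks with $W^1=W_0^1$, $\|W_0^1\|\le3$ and $\|v\|\le1$. This holds at arbitrarily large polynomial widths.*
2. *If $R$ may be a large multiple of $\sqrt d$, the problem is NP-hard at these widths with $\varepsilon=1$, whichever $W_0^1$ of norm at most $3$ is supplied.*
3. *Suppose Theorem 3.3 held with $2q^L$ replaced by an exponent independent of $\varepsilon$. Then, for every even $k$, $k$-sparse parities on $d$ bits with a fixed noise rate below $1/2$ could be distinguished from random labels in time $C'(k)\,d^{O(1)}$.*

The proof is in Appendix F. By part 1, norm bounds and a long input do not explain Theorem 3.3. Part 3 adapts a reduction of Goel, Karmalkar and Klivans [23]. The parity problem is conjectured to need time $d^{\Omega(k)}$. Under this conjecture, the subspace of Theorem 3.1 exists at linear width but cannot be found there within the time bound of Theorem 3.3.

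## 5 Conclusion and Future Works

Wide networks remain close to kernel machines after a bounded amount of feature learning, and sufficiently wide ones can be verified to any fixed accuracy in polynomial time. The decay of certificates with width is therefore avoidable in this regime.

The result is about complexity, and we report no experiments. The constant $C$ from our proof is an iterated exponential, and the width exponent is large. We also do not cover margins that are a vanishing fraction of $\|v\|$, as happens in the NTK parameterization before the output layer has decayed. It would be useful to determine the best width exponent, and to learn whether access to the training data permits verification at linear width.

## References

[1] Y. Chen, W. Huang, L. M. Nguyen, T.-W. Weng. On the equivalence between neural network and support vector machine. NeurIPS 2021.

[2] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

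[3] G. Yang, E. J. Hu. Tensor programs IV: feature learning in infinite-width neural networks. ICML 2021.

[4] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV 2017.

[5] T.-W. Weng et al. Towards fast computation of certified robustness for ReLU networks. ICML 2018.

[6] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.

[7] S. Gowal et al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

[8] A. Raghunathan, J. Steinhardt, P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. NeurIPS 2018.

[9] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS 2019.

[10] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.

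[11] P. Domingos. Every model learned by gradient descent is approximately a kernel machine. arXiv:2012.00152, 2020.

[12] Y. Zhang, J. D. Lee, M. I. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. ICML 2016.

[13] S. Goel, V. Kanade, A. Klivans, J. Thaler. Reliably learning the ReLU in polynomial time. COLT 2017.

[14] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS 2016.

[15] V. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. Funct. Anal. Appl., 1971.

[16] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[17] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[18] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023.

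[19] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.

[20] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[21] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.

[22] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. COLT 2021.

[23] S. Goel, S. Karmalkar, A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. NeurIPS 2019.

[24] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. Theoret. Comput. Sci., 2000.

[25] P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.

# Appendices

## A Notation and Basic Lemmas

In Appendices A–D we have $d\le m$. A Gaussian initialization then satisfies $\Pr(\|W_0^l\|>3)\le e^{-m/2}$ for each $l$. When all these norms are at most 3, every admissible network is $\Lambda$-Lipschitz, and $|f|\le\Lambda$ on $\mathbb B$.

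For a subspace $U$ with orthonormal basis $u_1,\dots,u_k$, define
$$
\operatorname{dist}_U(a,a')^2=\|P_U(a-a')\|^2+\big(\|P_U^\perp a\|-\|P_U^\perp a'\|\big)^2,
$$
$$
\Phi_U(a)=\big(\langle u_1,a\rangle,\dots,\langle u_k,a\rangle,\|a\|^2\big).
$$
The function $\operatorname{dist}_U$ is a pseudometric and is at most the Euclidean distance. It vanishes exactly when $P_Ua=P_Ua'$ and $\|a\|=\|a'\|$.

**Lemma A.1.**

(a) *If $U\subseteq E$ and $a,a'\in\mathbb B_E$, there is $a''\in\mathbb B_E$ with $\operatorname{dist}_U(a,a'')=0$ and $\|a''-a'\|=\operatorname{dist}_U(a,a')$.*

(b) *If $\|a\|,\|a'\|\le2$ and $\|\Phi_U(a)-\Phi_U(a')\|_\infty\le\mu\le1$, then $\operatorname{dist}_U(a,a')^2\le3(k+1)\mu$.*

*Proof.* (a) If $P_U^\perp a'=0$, take $a''=a$. Otherwise take $a''=P_Ua+\|P_U^\perp a\|\,P_U^\perp a'/\|P_U^\perp a'\|$.

(b) We have $\|P_U(a-a')\|\le\sqrt k\mu$. Hence $\|P_U^\perp a\|^2$ and $\|P_U^\perp a'\|^2$ differ by at most $\mu+4\sqrt k\mu$. Since $(s-t)^2\le|s^2-t^2|$ for $s,t\ge0$, the squared distance is at most $(k+1+4\sqrt k)\mu\le3(k+1)\mu$. ∎

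**Lemma A.2 (Rounding the update).** *Let $r=\lceil4R^2/\eta^2\rceil$ and $H=(2rL+1)\ln(28rR/\eta)$. There is a set $\mathcal U$ of at most $e^{Hm}$ tuples, not depending on $W_0$, with the following property. From any admissible network one can compute $(\tilde\Delta^1,\dots,\tilde\Delta^L,\tilde v)\in\mathcal U$ with*
$$
\|W^l-W_0^l-\tilde\Delta^l\|\le\eta,\qquad\|v-\tilde v\|\le\eta .
$$
*Every tuple in $\mathcal U$ has $\operatorname{rank}\tilde\Delta^l\le r$, $\|\tilde\Delta^l\|\le R+1$ and $\|\tilde v\|\le1$.*

*Proof.* Keep the $r$ largest singular values of $W^l-W_0^l$. This costs at most $R/\sqrt r\le\eta/2$ in operator norm, and leaves $R\sum_{i\le r}y_iz_i^\top$ with $\|y_i\|,\|z_i\|\le1$.

Put $\mu=\eta/(4rR)$. Round the coordinates of all $y_i$, $z_i$ and $v$ toward zero, to multiples of $\mu/\sqrt m$. Each vector moves by at most $\mu$, so each matrix moves by at most $2rR\mu=\eta/2$.

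Let $\mathcal U$ be the set of possible outcomes. Cubes of side $\mu/\sqrt m$ centered at the possible rounded vectors have disjoint interiors and lie in a ball of radius $3/2$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. So each of the $2rL+1$ vectors takes at most $(7/\mu)^m$ values. ∎

We write $\tilde W^l=W_0^l+\tilde\Delta^l$. If $\|W_0^l\|\le3$, then $\|\tilde W^l\|\le\rho$.

## B Proof of Theorem 3.1

Condition on $W_0^2,\dots,W_0^L$ and assume their norms are at most 3. Fix a tuple in $\mathcal U$. The network with weights $\tilde W^l,\tilde v$ has the form
$$
\tilde f(x)=G(W_0^1x+\tilde\Delta^1x),
$$
where $G$ is $\rho^{L-1}$-Lipschitz and does not depend on $W_0^1$. For a subspace $U\subseteq\mathbb R^d$, set
$$
f_U(x)=\mathbb E_\xi\,G\big(W_0^1P_Ux+\tilde\Delta^1x+\|P_U^\perp x\|\,\xi\big),\qquad\xi\sim\mathcal N(0,I_m/m).
$$

**A martingale.** Fix $x_1,\dots,x_k\in\mathbb B$ and signs $s_1,\dots,s_k$. Let $U_j=\operatorname{span}(x_1,\dots,x_j)$, and let $\mathcal F_j$ be generated by $W_0^1x_1,\dots,W_0^1x_j$. The variable
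$$
D_j=\tilde f(x_j)-f_{U_{j-1}}(x_j)
$$
is $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$, the vector $W_0^1P_{U_{j-1}}^\perp x_j$ has the law of $\|P_{U_{j-1}}^\perp x_j\|\,\xi$. So $D_j$ has conditional mean zero, and Gaussian concentration gives $\mathbb E[e^{tD_j}\mid\mathcal F_{j-1}]\le e^{t^2\Lambda^2/(2m)}$ for all real $t$. Therefore
$$
\Pr\Big(\sum_{j\le k}s_jD_j>k\eta\Lambda\Big)\le e^{-km\eta^2/2}. \tag{2}
$$

**Union bound.** Let $\mathcal X$ be an $\eta$-net of $\mathbb B$ of size at most $(3/\eta)^d$, and take $k=\lceil4(H+1)/\eta^2\rceil$. The number of choices of a tuple, $k$ net points and $k$ signs is at most
$$
e^{Hm}(6/\eta)^{dk}\le e^{Hm+km\eta^2/4}.
$$
With probability at least $1-e^{-m}$, the event in (2) therefore occurs for none of them. Assume this, and also that $\|W_0^1\|\le3$. The total excluded probability is at most $e^{-m}+Le^{-m/2}$.

**Choosing the subspace.** Round a given admissible $f$ by Lemma A.2. Replacing one layer at a time shows that $|f-\tilde f|\le(L+1)\eta\Lambda$ on $\mathbb B$.

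Start with $U=\{0\}$. While some $x\in\mathcal X$ has $|\tilde f(x)-f_U(x)|>\eta\Lambda$, replace $U$ by $U+\mathbb Rx$. If this lasted $k$ steps, the chosen points and suitable signs would realize the event in (2). So it stops with $\dim U<k$.

The function $\tilde f$ is $\Lambda$-Lipschitz, and $f_U$ is $2\Lambda$-Lipschitz because $\mathbb E\|\xi\|\le1$. Hence $|\tilde f-f_U|\le4\eta\Lambda$ on $\mathbb B$, and
$$
|f-f_U|\le(L+5)\eta\Lambda\le\varepsilon/2 .
$$
Let $V$ be the sum of $U$ and the row space of $\tilde\Delta^1$. Then $f_U(x)$ depends only on $P_Vx$ and $\|x\|$. Thus $V$ is $\varepsilon$-sufficient, and $\dim V\le k+r$. ∎

## C Proof of Theorem 3.2

Let $V$ be the subspace from Theorem 3.1, with orthonormal basis $u_1,\dots,u_k$. Enlarging it if necessary, assume $k\ge1$. Let $e$ be a unit vector in $V^\perp$, or $e=0$ if $V=\mathbb R^d$. Define
$$
F(z)=f\big(z+\sqrt{1-\|z\|^2}\,e\big),\qquad z\in\mathbb B_V,
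$$
and extend $F$ to $V$ by nearest-point projection onto $\mathbb B_V$. Then $|F|\le\Lambda$ and $|F(z)-F(z')|\le2\Lambda\|z-z'\|^{1/2}$. For unit $x$ we have $|f(x)-F(P_Vx)|\le\varepsilon$.

We approximate $F$ by Bernstein's method. Given $x$, let $\xi_1,\dots,\xi_N$ be independent, each equal to $\pm ku_i$ with probability $(1\pm\langle u_i,x\rangle)/(2k)$. Their average $\bar\xi$ has mean $P_Vx$, and $\mathbb E\|\bar\xi-P_Vx\|^2\le k^2/N$. Put $p(x)=\mathbb EF(\bar\xi)$ with $N=\lceil16k^2\Lambda^4/\varepsilon^4\rceil$. Then
$$
|p(x)-F(P_Vx)|\le2\Lambda(k^2/N)^{1/4}\le\varepsilon .
$$

The polynomial $p$ is an average of products $\prod_{t\le N}(1\pm\langle u_{i_t},x\rangle)$, each multiplied by a number in $[-\Lambda,\Lambda]$. Each product expands into $2^N$ terms $\langle X,x^{\otimes j}\rangle$ with $\|X\|_F=1$ and $j\le N$. Such a term has $K$-norm at most $c_j^{-1/2}$. Hence $\|p\|_K\le B/2$, where $B=2^{N+1}\Lambda A^{(N+1)/2}$.

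Start with $g=0$. While some unit $x$ has $|p(x)-g(x)|>\varepsilon$, add $(p(x)-g(x))K(\cdot,x)$ to $g$. Each step lowers $\|p-g\|_K^2$ by more than $\varepsilon^2$. The process ends within $B^2/\varepsilon^2$ steps, with $\|g\|_K\le2\|p\|_K\le B$. The three errors add up to at most $3\varepsilon$. ∎

**The NTK satisfies (1).** The normalized ReLU kernel is
$$
\kappa_1(s)=\frac1\pi+\frac s2+\sum_{j\ge2\text{ even}}\frac{((j-3)!!)^2}{\pi\,j!}\,s^j ,
$$
and its even coefficients $b_j$ are of order $j^{-5/2}$. Up to scaling, the NTK is an iterate of $\kappa_1$ plus a series with nonnegative coefficients. With at least two hidden layers, it therefore dominates a positive multiple of $\kappa_1(1/\pi+s/2)$ coefficient by coefficient. The coefficient of $s^j$ in this series is at least $b_{j'}2^{-j}/\pi$, where $j'\in\{j,j+1\}$ is even.

## D Proof of Theorem 3.3

In D.1–D.3 we consider one layer and drop its index. Let $E$ be a subspace of its input space, of dimension $D$, with
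$$
(D+1)^{2q}\le m. \tag{3}
$$
Let $g_j\in E$ be $\sqrt m$ times the projection onto $E$ of the $j$-th row of $W_0$. Let $g$ be a standard Gaussian vector in $E$. For a univariate polynomial, $\|\cdot\|_\gamma$ is its $L^2$ norm under $\mathcal N(0,1)$.

By (3), tensors on $E$ of order at most $2q$ have at most $m$ entries. Every computation below therefore takes a constant times $m^{O(1)}$ operations.

### D.1 Filtering the Neurons

Put $\delta=\eta^2/64$, $\kappa=2e^{(H+2)/\delta}$ and $r'=\lceil8(H+2)/\eta^2\rceil$.

**Lemma D.1.** *From any $g_1,\dots,g_m\in E$ one can deterministically compute $S\subseteq[m]$ such that*
$$
\frac1m\sum_{j\in S}p(g_j)^2\le2\kappa\,\mathbb E\,p(g)^2\quad\text{for all polynomials $p$ on $E$ of degree at most }2q. \tag{4}
$$
*If the $g_j$ are independent standard Gaussian vectors, then with probability at least $1-2e^{-(H+1)m}$,*
$$
\frac1m\sum_{j\notin S}g_jg_j^\top\ \text{ has fewer than $r'$ eigenvalues above }\eta^2. \tag{5}
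$$

*Proof.* Let $X_j\in\mathbb R^N$ list the values at $g_j$ of the orthonormal Hermite polynomials on $E$ of degree at most $2q$. By (3), $N\le m$.

For a symmetric $M\prec uI$, put $\varphi(u,M)=\operatorname{tr}(uI-M)^{-1}$ and $Z=((u+\kappa)I-M)^{-1}$. The upper barrier lemma of [20] states that if
$$
\frac{X^\top Z^2X}{\varphi(u,M)-\varphi(u+\kappa,M)}+X^\top ZX\le1, \tag{6}
$$
then $M+XX^\top\prec(u+\kappa)I$ and $\varphi(u+\kappa,M+XX^\top)\le\varphi(u,M)$. It follows from the Sherman–Morrison formula.

Start with $M=0$ and $u=\kappa N$. For $j=1,\dots,m$, if $X_j$ satisfies (6), put $j$ in $S$ and add $X_jX_j^\top$ to $M$. In either case increase $u$ by $\kappa$. Throughout, $M\prec uI$ and $\varphi\le1/\kappa$. At the end $M\preceq2\kappa mI$, which is (4).

Now let the $g_j$ be Gaussian, so that $\mathbb EX_jX_j^\top=I$. We have $\varphi(u,M)-\varphi(u+\kappa,M)\ge\kappa\operatorname{tr}Z^2$ and $\operatorname{tr}Z\le1/\kappa$. Given the past, the left side of (6) thus has mean at most $2/\kappa$, and index $j$ is rejected with probability at most $2/\kappa$. Hence
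$$
\Pr(|S^c|>\delta m)\le2^m(2/\kappa)^{\delta m}\le e^{-(H+1)m}.
$$

Fix $J\subseteq[m]$ with $|J|\le\delta m$, and let $G_J$ have rows $g_j$, $j\in J$. By (3), $D\le m/(2q)\le\delta m$. So $\mathbb E\|G_J\|\le2\sqrt{\delta m}=\eta\sqrt m/4$, and the matrices of norm at most $\eta\sqrt m/2$ form a set of Gaussian measure at least $1/2$.

A matrix with $r'$ singular values above $\eta\sqrt m$ is at Frobenius distance at least $\eta\sqrt{r'm}/2$ from this set. By Gaussian isoperimetry, $G_J$ is such a matrix with probability at most $e^{-r'\eta^2m/8}\le e^{-(H+2)m}$. A union bound over the at most $2^m$ sets $J$ proves (5). ∎

### D.2 Polynomial Statistics

A *statistic* is a function of a unit vector $\theta\in E$ of the form
$$
Y(\theta)=\frac1m\sum_{j\in S}\pi_j(\langle g_j,\theta\rangle),
$$
where the $\pi_j$ are univariate polynomials of degree at most $2q$. Its *size* is $\big(\frac1m\sum_{j\in S}\|\pi_j\|_\gamma^2\big)^{1/2}$.

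**Lemma D.2.** *Assume (4). Given a statistic $Y$ of size at most $\beta$ and a tolerance $\mu>0$, one can compute a subspace $U_Y\subseteq E$ of dimension at most $2\kappa\beta^2(2q)^5/\mu^2$ such that*
$$
|Y(\theta)-\bar Y(P_{U_Y}\theta)|\le\mu\quad\text{for all unit }\theta\in E .
$$
*Here $\bar Y$ is a polynomial with $\bar Y(0)=\frac1m\sum_{j\in S}\mathbb E_{t\sim\mathcal N(0,1)}\pi_j(t)$.*

*Proof.* Expand $\pi_j=\sum_{i\le2q}c_{ji}h_i$ in orthonormal Hermite polynomials. Let $\mathsf H_i(y)$ be the normalized symmetric Hermite tensor of order $i$. It satisfies $\langle\mathsf H_i(y),\theta^{\otimes i}\rangle=h_i(\langle y,\theta\rangle)$ for unit $\theta$, and $\mathbb E\langle\mathsf H_i(g),X\rangle^2=\|X\|_F^2$ for symmetric $X$. On the unit sphere, $Y$ agrees with
$$
\bar Y(\theta)=\sum_{i\le2q}\langle X_i,\theta^{\otimes i}\rangle,\qquad X_i=\frac1m\sum_{j\in S}c_{ji}\mathsf H_i(g_j).
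$$
For symmetric $X$ with $\|X\|_F=1$, Cauchy–Schwarz and (4) give $\langle X_i,X\rangle\le\beta\sqrt{2\kappa}$. So $\|X_i\|_F^2\le2\kappa\beta^2$.

For $i\ge1$, flatten $X_i$ to a $D\times D^{i-1}$ matrix. Let $U_Y$ be spanned by all the left singular vectors whose singular values exceed $\mu/(2q)^2$. The bound on its dimension follows.

Put $\bar\theta=P_{U_Y}\theta$. The tensor $\theta^{\otimes i}-\bar\theta^{\otimes i}$ is a sum of $i$ products of vectors of norm at most 1. Each product has a factor $\theta-\bar\theta$, which is orthogonal to $U_Y$. By symmetry of $X_i$, each contributes at most $\mu/(2q)^2$ in absolute value. Summing over $i\le2q$ finishes the proof. ∎

**Lemma D.3.** *Let $Q(t)=1152/q+288q\,(t^2/(4q))^q$. For every 1-Lipschitz $\psi$ with $\psi(0)=0$ there is a polynomial $p$ of degree at most $q$ with $(\psi-p)^2\le Q$ on $\mathbb R$ and $\|p\|_\gamma\le2$. Also, $\int Q\,d\nu\le\eta^2$ for every measure $\nu$ of mass at most 1 with $\int t^{2q}d\nu\le(2q)^q$.*

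*Proof.* Put $t_0=4\sqrt q$. Jackson's theorem gives $p$ with $|\psi-p|\le6t_0/q$ on $[-t_0,t_0]$. Its constant is in fact below 2, so such a $p$ can be found by a search whose size depends only on $q$.

On this interval $|p|\le2t_0$. Outside it, the extremal property of Chebyshev polynomials gives $|p(t)|\le2t_0(2|t|/t_0)^q$, while $|\psi(t)|\le|t|$. So on all of $\mathbb R$,
$$
|\psi(t)-p(t)|\le6t_0/q+3t_0(2|t|/t_0)^q ,
$$
and the square of the right side is at most $Q(t)$.

For $\nu$ as stated, $\int Q\,d\nu\le1152/q+288q2^{-q}\le1200/q\le\eta^2$. The standard Gaussian is such a measure, so $\|p\|_\gamma\le\|\psi\|_\gamma+\eta\le2$. ∎

### D.3 One Layer

Let $T(a)=\sigma(\tilde Wa)/\rho$. When $\|W_0\|\le3$, this map is 1-Lipschitz and sends the unit ball into the unit ball.

**Lemma D.4.** *Assume (3), (4), (5) and $\|W_0\|\le3$. There is a constant $C_1$ for which the following hold.*

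(a) *From $E$, $W_0$ and $\tilde\Delta$ one can deterministically compute a subspace $E'\subseteq\mathbb R^m$ with $\dim E'+1\le C_1(D+1)^q$, such that $\hat T=P_{E'}T$ satisfies*
$$
\|\hat T(a)-T(a)\|\le2\eta\quad\text{for all }a\in\mathbb B_E .
$$

(b) *Given a subspace $U'\subseteq\mathbb R^m$ of constant dimension, one can compute $U\subseteq E$ of constant dimension such that*
$$
\operatorname{dist}_{U'}(\hat T(a),\hat T(a'))\le\operatorname{dist}_U(a,a')+5\eta\quad\text{for all }a,a'\in\mathbb B_E .
$$

*Proof.* Let $U_*\subseteq E$ be the sum of three subspaces:

- the projection onto $E$ of the row space of $\tilde\Delta$;
- the span of the eigenvectors in (5) with eigenvalues above $\eta^2$;
- the subspace from Lemma D.2 for $\pi_j(t)=t^{2q}$ and $\mu=1$.

Its dimension is at most a constant. If $U_*=E$, let $E'$ be spanned by the image under $T$ of an $\eta$-net of $\mathbb B_E$, and let $U=E$. Both claims then hold, so assume $U_*\ne E$.

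Every unit $\theta\in E\cap U_*^\perp$ satisfies
$$
\tilde\Delta\theta=0,\qquad\frac1m\sum_{j\notin S}\langle g_j,\theta\rangle^2\le\eta^2,\qquad\frac1m\sum_{j\in S}\langle g_j,\theta\rangle^{2q}\le(2q-1)!!+1\le(2q)^q. \tag{7}
$$

**A polynomial model of the layer.** Take an $\eta$-net $\mathcal Z$, of constant size, of the half ball $\{(z,s)\in U_*\times[0,1]:\|z\|^2+s^2\le1\}$. For $(z,s)\in\mathcal Z$, set $b=\sqrt m\,\tilde Wz$ and
$$
\psi_j(t)=\sigma(b_j+st)-\sigma(b_j).
$$
Let $p_j$ be the polynomial from Lemma D.3 for $\psi_j$. Define $\Gamma=\Gamma_{z,s}:E\to\mathbb R^m$ by
$$
\Gamma(\theta)_j=\frac{\sigma(b_j)+\mathbf 1_{j\in S}\;p_j(\langle g_j,\theta\rangle)}{\rho\sqrt m}.
$$
For $\theta$ as in (7), the $j$-th coordinate of $T(z+s\theta)$ is $(\sigma(b_j)+\psi_j(\langle g_j,\theta\rangle))/(\rho\sqrt m)$. By (7) and Lemma D.3,
$$
\rho^2\|T(z+s\theta)-\Gamma(\theta)\|^2\le\frac1m\sum_{j\notin S}\langle g_j,\theta\rangle^2+\frac1m\sum_{j\in S}Q(\langle g_j,\theta\rangle)\le2\eta^2 .
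$$
Every $a\in\mathbb B_E$ can be written as $z_0+s_0\theta$, with $(z_0,s_0)$ in the half ball and $\theta$ as in (7). If $(z,s)\in\mathcal Z$ is within $\eta$ of $(z_0,s_0)$, then
$$
\|T(a)-\Gamma_{z,s}(\theta)\|\le2\eta,\qquad\|\Gamma_{z,s}(\theta)\|\le2. \tag{8}
$$

**Part (a).** Let $E'$ be spanned by the coefficient vectors of the polynomial maps $\Gamma_{z,s}$. There are at most $|\mathcal Z|(D+1)^q$ of them. Since $\Gamma_{z,s}(\theta)\in E'$, (8) proves (a). For the same reason, (8) also holds with $\hat T$ in place of $T$.

**Part (b).** Let $k'=\dim U'$, and fix $(z,s)\in\mathcal Z$. Each of the $k'+1$ coordinates of $\Phi_{U'}(\Gamma(\theta))$ is a term independent of $\theta$ plus a statistic of constant size:

- For a basis vector $u$ of $U'$, the statistic has $\pi_j=\sqrt m\,u_jp_j/\rho$. Its size is at most 1.
- For the squared norm, it has $\pi_j=(2\sigma(b_j)p_j+p_j^2)/\rho^2$. Here $\|b\|\le\rho\sqrt m$, and Gaussian hypercontractivity gives $\|p_j^2\|_\gamma\le3^q\|p_j\|_\gamma^2$. Its size is at most $1+3^q$.

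Apply Lemma D.2 to these $|\mathcal Z|(k'+1)$ statistics, with $\mu=\eta^2/(6(k'+1))$. Let $U$ be the sum of $U_*$ and the resulting subspaces.

Suppose first that $\operatorname{dist}_U(a,a')=0$ and $a\ne a'$. Then $a=z_0+s_0\theta$ and $a'=z_0+s_0\theta'$, with the same $z_0$, the same $s_0>0$, and $P_U\theta=P_U\theta'$. Use one net point for both. By Lemma D.2, the vectors $\Phi_{U'}(\Gamma(\theta))$ and $\Phi_{U'}(\Gamma(\theta'))$ differ by at most $2\mu$ in each coordinate. Lemma A.1(b) gives $\operatorname{dist}_{U'}(\Gamma(\theta),\Gamma(\theta'))\le\eta$. Using (8) for $\hat T$, we get $\operatorname{dist}_{U'}(\hat T(a),\hat T(a'))\le5\eta$.

For general $a,a'$, pass through the point $a''$ of Lemma A.1(a) and use that $\hat T$ is 1-Lipschitz. ∎

### D.4 Searching a Region

**Lemma D.5.** *Given $V\subseteq\mathbb R^d$ of constant dimension $k$ and a region $\Omega$, one can compute a set $\mathcal P\subseteq\Omega$ of constant size such that every $x\in\Omega$ has some $x'\in\mathcal P$ with $\operatorname{dist}_V(x,x')\le\eta$. The time is a constant times $d^{O(1)}$.*

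*Proof.* Suppose $\Omega$ is a ball with center $c$. Let $F$ be $V+\mathbb Rc$ together with one further orthogonal direction, if there is one. For $x\in\Omega$, rotate its component orthogonal to $V+\mathbb Rc$ onto this direction. The new point lies in $\Omega\cap F$ and is at $\operatorname{dist}_V$ zero from $x$. So an $\eta$-net of $\Omega\cap F$ works.

Now let $\Omega$ be a box. Fix a positive rational constant $\mu\le\eta^2/(3(k+1)(2k+10))$. Write $\Phi_V(x)=\sum_{i\le d}\phi_i(x_i)$, and note that $\|\phi_i(t)\|_\infty\le|t|$ for $|t|\le1$.

Call coordinate $i$ *large* if its interval contains a number of absolute value above $\mu$, and *small* otherwise. Since $\Omega\subseteq\mathbb B$, at most $\mu^{-2}$ coordinates are large. Put a grid of spacing $\mu^2$ on each large interval and one of spacing $\mu/\sqrt d$ on each small interval. Round the values of the $\phi_i$ on these grids toward zero, to multiples of $\mu/d$. Their sum $\bar\Phi$ is within $\mu$ of $\Phi_V$ in each coordinate.

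Enumerate all grid values of the large coordinates and all $\zeta\in\mu\mathbb Z^{k+1}\cap[-2,2]^{k+1}$. For each choice, seek probability distributions on the grids of the small coordinates with $\|\mathbb E\bar\Phi-\zeta\|_\infty\le\mu$. This is a rational linear program of polynomial size.

If it is feasible, take a vertex. Apart from nonnegativity and normalization there are $k+1$ two-sided constraints, so at most $k+1$ of the distributions are not point masses. Replace each of those by a point in its support. This changes $\mathbb E\bar\Phi$ by at most $2(k+1)\mu$ in each coordinate. Add the resulting point to $\mathcal P$.

Every $x\in\Omega$ is within Euclidean distance $2\mu$ of a grid point $\bar x$, so $\|\Phi_V(x)-\bar\Phi(\bar x)\|_\infty\le5\mu$. The program with the large coordinates of $\bar x$, and with $\zeta$ within $\mu$ of $\bar\Phi(\bar x)$, is feasible. Its output $x'$ satisfies $\|\Phi_V(x)-\Phi_V(x')\|_\infty\le(2k+10)\mu$. Lemma A.1(b) finishes the proof. ∎

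### D.5 The Algorithm

1. Abstain if $m<Cd^{2q^L}$ or if some $\|W_0^l\|>3$. Otherwise round the update by Lemma A.2.
2. *Forward pass.* Put $E_0=\mathbb R^d$. For $l=1,\dots,L$, apply Lemma D.1 to layer $l$ with $E=E_{l-1}$, and abstain if (5) fails. Otherwise obtain $E_l$ and $\hat T_l$ from Lemma D.4(a).
3. *Backward pass.* Put $U_L=\mathbb Rv$. For $l=L,\dots,1$, obtain $U_{l-1}\subseteq E_{l-1}$ from Lemma D.4(b) with $U'=U_l$. Put $V=U_0$.
4. Compute $\mathcal P$ by Lemma D.5, and return a minimizer $\hat x$ of $f$ on $\mathcal P$.

**Running time.** The dimensions $D_l=\dim E_l$ satisfy $D_l+1\le C_1(D_{l-1}+1)^q$. For a large enough constant $C$, this gives $(D_l+1)^{2q}\le Cd^{2q^L}\le m$ for all $l<L$. So (3) holds in every layer. Each $U_l$ has constant dimension, and the time bound follows after enlarging $C$.

**Soundness.** This part uses no randomness. The map $a\mapsto\sigma(W^la)/\rho$ is 1-Lipschitz, and on $\mathbb B_{E_{l-1}}$ it is within $3\eta$ of $\hat T_l$. Moreover $\hat T_l$ sends $\mathbb B_{E_{l-1}}$ into $\mathbb B_{E_l}$. Hence
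$$
\hat f(x)=\Lambda\big\langle v,\hat T_L\circ\dots\circ\hat T_1(x)\big\rangle
$$
satisfies $|f-\hat f|\le3L\Lambda\eta$ on $\mathbb B$.

If $\operatorname{dist}_V(x,x')=0$, then $L$ applications of Lemma D.4(b) give $|\hat f(x)-\hat f(x')|\le5L\Lambda\eta$. Thus $|f(x)-f(x')|\le11L\Lambda\eta\le\varepsilon$, and $V$ is $\varepsilon$-sufficient.

Let $x\in\Omega$, and take $x'\in\mathcal P$ with $\operatorname{dist}_V(x,x')\le\eta$. Lemma A.1(a) gives $x''\in\mathbb B$ with $|f(x)-f(x'')|\le\varepsilon$ and $\|x''-x'\|\le\eta$. So
$$
f(x)\ge f(x')-\varepsilon-\Lambda\eta\ge f(\hat x)-2\varepsilon .
$$

**Probability of abstaining.** Fix a tuple in $\mathcal U$ and run the forward pass with it. The subspace $E_{l-1}$, and whether the earlier layers pass their norm and eigenvalue tests, depend only on this tuple and on $W_0^1,\dots,W_0^{l-1}$. Given these, the vectors $g_j$ of layer $l$ are independent standard Gaussians in $E_{l-1}$. By Lemma D.1, layer $l$ violates (5) with probability at most $2e^{-(H+1)m}$.

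Sum over the $L$ layers and the at most $e^{Hm}$ tuples, and add the probability that a norm test fails. The total is at most $2Le^{-m}+Le^{-m/2}\le3Le^{-m/2}$. Outside this event the algorithm abstains for no admissible network, because each is rounded to a tuple in $\mathcal U$. ∎

## E Proof of Proposition 4.1

Let $\tau t\le\lambda Rm/(2\Lambda^2)$. Suppose by induction that $\|W_s^l-W_0^l\|_F\le R$ for all $l$ and all $s<t$. At these steps $\|a^L\|\le\Lambda$, and the subgradient of $f$ with respect to $W^l$ has Frobenius norm at most $\Lambda\|v_s\|$. Therefore, for $s\le t$,
$$
\|v_s\|\le(1-\tau\lambda)^s\,2\sqrt m+\Lambda/\lambda .
$$
A step of size $\tau$ in $\sqrt mW^l$ is a step of size $\tau/m$ in $W^l$. Hence
$$
\|W_t^l-W_0^l\|_F\le\frac{\tau\Lambda}m\sum_{s<t}\|v_s\|\le\frac{2\Lambda}{\lambda\sqrt m}+\frac{\tau t\Lambda^2}{\lambda m}\le R,
$$
which closes the induction. If also $\tau t\ge\ln m/(2\lambda)$, then $\|v_t\|\le2+\Lambda/\lambda$. ∎

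## F Proof of Proposition 4.2

**Part 1.** Maximum cut is APX-hard on cubic graphs [24]. So for some absolute $c>0$, it is NP-hard to approximate within $cd$ on cubic graphs with $d$ vertices.

Given such a graph and any polynomially bounded integer $t\ge1$, let $M$ contain $t$ copies of each row $\pm(e_i-e_j)^\top/\sqrt{2t}$ for every edge $ij$. Then $m=3dt$, and $M^\top M$ is the graph Laplacian. Thus $\|M\|\le\sqrt6$ and $\|M\|_F=\sqrt{3d}$. With $W^1=W_0^1=M$ and $v=-\mathbf 1/\sqrt m$, the network is
$$
f_M(x)=-\frac1{\sqrt{6d}}\sum_{\text{edges }ij}|x_i-x_j| .
$$
It is concave, so its minimum on $[-d^{-1/2},d^{-1/2}]^d$ is attained at a vertex. This minimum equals $-2\operatorname{MaxCut}/(\sqrt6\,d)$.

**Part 2.** Keep the same $v$ and put $W^1=W_0^1+sM$. This network is admissible for $R=s\sqrt{3d}$, and $|f-sf_M|\le3$ on $\mathbb B$. Computing its minimum within 2 gives the minimum of $f_M$ within $5/s$. Take $s$ to be a large absolute constant.

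**Part 3.** Take $m\ge d^2$ examples $(z_j,y_j)$, with $z_j$ uniform in $\{\pm1\}^d$ and $m$ large enough for the supposed verifier. Multiply the coordinates of $z_j$ by the absolute values of independent standard normals. This gives standard Gaussian vectors $g_j$. Let $W^1=W_0^1$ have rows $g_j/\sqrt m$, and let $v=y/\sqrt m$. Then
$$
f(x)=\frac1m\sum_jy_j\,\sigma(\langle g_j,x\rangle).
$$
The initialization is Gaussian under both hypotheses. Running the verifier on $f$ and $-f$ therefore gives $\sup_{\mathbb B}|f|$ within $2\varepsilon$, with high probability.

If the labels are independent uniform signs, the contraction inequality gives $\mathbb E\sup_{\mathbb B}|f|\le2\sqrt{d/m}$, which tends to zero.

Suppose instead that the labels are the parity on a set $I$ of even size $k$, flipped with probability $\nu<1/2$. Then $f(\mathbf 1_I/\sqrt k)$ converges in probability to
$$
\frac{1-2\nu}{2\sqrt k}\;\mathbb E\Big[\Big|\sum_{i\le k}\xi_i\Big|\prod_{i\le k}\operatorname{sign}\xi_i\Big],
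$$
where the $\xi_i$ are independent standard normals. Using $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$, the expectation equals
$$
-\frac2\pi(-1)^{k/2}\int_0^\infty\big(\mathbb E\sin(\omega|\xi_1|)\big)^k\,\omega^{-2}\,d\omega .
$$
This is nonzero because $k$ is even. Choosing $\varepsilon$ to be one tenth of the absolute value of the limit separates the two hypotheses. This $\varepsilon$ depends only on $k$ and $\nu$, so the width and the running time are both $C'(k)\,d^{O(1)}$. ∎
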